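\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[authoryear,round]{natbib}
\usepackage[a4paper,body={16cm,23.7cm}]{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\newcommand{\D}{\mathcal{D}}
\newcommand{\OD}{\overline{\mathcal{D}}{}^{0}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{\textbf{SPLITTING-PROOF RULES FOR THE\\ MUSEUM PASS PROBLEM WITH CONSORTIA}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the division of pass revenues among museums that are partitioned into consortia. Gon\c{c}alves-Dosantos, Mart\'inez and S\'anchez-Soriano characterized four rules for this problem, two of them by means of consortia consistency. We determine all the rules that remain when this axiom is deleted from either result. In both cases, each general pass is shared among the consortia by an explicit mixture of proportional divisions. We also derive each of the four rules from fewer and weaker axioms. Finally, for the revenue of the general pass, exactly one rule in each of the two families extends to overlapping consortia subject to dummy, splitting-proofness of consortia and a continuity condition. It makes no use of the consortium prices.
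\end{abstract}

\section{Introduction}

The museum pass problem, due to \citet{GZ01,GZ03}, asks how several museums should share the proceeds of a ticket that admits its holder to all of them. Its axiomatic study includes \citet{BM15}, and the same question is now asked of subscription platforms \citep[e.g.][]{Ghosh25,BM26}. In these models the providers are not organized in groups. Museums often are, and a group may sell a pass of its own. \citet{GMS}, henceforth GMS, brought such groups, or \emph{consortia}, into the model.\footnote{All references to statements and definitions in GMS are to the preprint arXiv:2410.23923.}

A \emph{problem} in their model specifies the museums, a partition of them into consortia, the buyers of each pass, the prices, and the visits. A \emph{rule} divides the revenue. GMS characterize four rules that share each general pass first among the visited consortia and then among the visited museums, each stage being either egalitarian or proportional to prices. All four results use \emph{composition} (additivity over pass holders) and \emph{dummy} (no visitors, no award). The egalitarian stages come from symmetry axioms and the proportional stages from \emph{splitting-proofness}. The two rules with a proportional first stage also need \emph{consortia consistency}, which treats a consortium as a single museum and so discards, by assumption, all information on the prices of its members. The final section of GMS leaves two matters open. It reports that no clear description is available for the rules that satisfy the other axioms without consortia consistency. It also expresses the expectation that, after reformulation, the analysis carries over to museums that belong to several consortia.

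Our main results settle the first matter. We begin with splitting-proofness of consortia alone and show that, when only the general pass is sold, it is equivalent to a formula for the aggregate awards of the consortia (Theorem~\ref{th:spc}). We then obtain both families on the whole domain. The rules that satisfy composition, dummy and the two splitting axioms place each general pass in at most five funds, and divide each fund pro rata according to one kind of price. The sizes of the funds may depend on the consortia only through market totals (Theorem~\ref{th:mp}). If symmetry within consortia replaces splitting-proofness of museums, the description is the same with a finer system of funds (Theorem~\ref{th:me}). If unvisited museums are also required to be irrelevant, the first family reduces to the mixtures of just two rules (Corollary~\ref{cor}).

Next, we strengthen all four characterizations of GMS (Theorem~\ref{th:four}). Composition and dummy are replaced by one of their consequences: a museum is not affected by a pass holder who does not visit it. Consortia consistency is replaced by equal treatment of two consortia that have the same price and are visited by everybody. Symmetry between consortia is read pass holder by pass holder, a correction that the results of GMS also need (Remark~\ref{rem:sym}).

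On the second matter we find an obstruction. Consider the revenue of the general pass, and allow consortia to overlap. We keep dummy and splitting-proofness of consortia, and weaken consortia consistency to a continuity condition. Then exactly one rule in each family can be extended, and it is none of the four rules of GMS (Theorem~\ref{th:overlap}).

Our arguments build on those of \citet{JMS07} for non-manipulable division and of \citet{Young85} for the Shapley value; the last section gives the details. Section~2 contains the model, Section~3 the rules, and Section~4 the axioms. The results are in Section~5, and Section~6 closes the paper. Auxiliary lemmas are proved in Appendix~A.

\section{The consortia model}

We use the model of GMS. There are infinitely many potential museums and potential buyers. A \textbf{problem} is a list $D=(M,P,N,\pi,C)$ with the following elements.
\begin{itemize}
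\item $M$ is a finite non-empty set of \textbf{museums}.
\item $P=\{P_1,\dots,P_s\}$ is a partition of $M$ into \textbf{consortia}. Their numbering is only notation.
\item $N$ consists of finite, disjoint and possibly empty sets of \textbf{pass holders}: $N^0$ for the general pass, $N^k$ for the pass of $P_k$, and $N^{-i}$ for the individual pass of museum $i$.
\item $\pi$ lists the corresponding \textbf{prices} $\pi^0,\pi^k,\pi^{-i}>0$.
\item $C$ records the non-empty set $M_a$ of museums \textbf{visited} by each pass holder $a$. We have $M_a\subseteq P_k$ if $a\in N^k$, and $M_a=\{i\}$ if $a\in N^{-i}$.
\end{itemize}
If $P_k=\{i\}$, it is required that $N^{-i}=\varnothing$ and $\pi^{-i}=\pi^k$. We write $\D$ for the set of all problems and $\D^0$ for those in which no pass other than the general one is sold. The revenue is
$$E=|N^0|\pi^0+\sum_{k}|N^k|\pi^k+\sum_{i\in M}|N^{-i}|\pi^{-i}.$$
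A \textbf{rule} assigns to each $D\in\D$ a vector $R(D)\in\mathbb{R}^M_+$ whose coordinates add up to $E$. We call this last condition \emph{budget balance}. In a problem without pass holders every award is zero.

We need some further notation.
\begin{itemize}
\item $R_S(D)=\sum_{i\in S}R_i(D)$ is the \emph{aggregate award} of $S\subseteq M$.
\item $N^0_i$ and $N^k_i$ are the sets of members of $N^0$ and $N^k$ who visit $i$.
\item A pass holder \emph{visits} a consortium if she visits one of its members. For $a\in N^0$, we put $K^0_a=\{k: M_a\cap P_k\neq\varnothing\}$.
\item $D^{(a)}$ is $D$ with $a$ as its only pass holder, and $D-a$ is $D$ without $a$.
\item For vectors, $x\ll y$ means that $x_c<y_c$ in every coordinate $c$.
\end{itemize}

\section{Revenue allocation mechanisms}

For $a\in N^0$, three amounts are attached to a consortium $P_k$: the price of its pass, the value of the members that $a$ visits, and the value of those she leaves unvisited,
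$$p_{ak}=\pi^k,\qquad v_{ak}=\sum_{i\in P_k\cap M_a}\pi^{-i},\qquad u_{ak}=\sum_{i\in P_k\setminus M_a}\pi^{-i}.$$
Let $\bar p_a=\sum_{k\in K^0_a}p_{ak}$ and $\bar v_a=\sum_{k\in K^0_a}v_{ak}$.

A \textbf{two-stage rule} uses \emph{shares} $\alpha_{ak}\geq0$, which add up to one over $k$ and vanish for $k\notin K^0_a$, and positive numbers $z_i$. It gives museum $i\in P_k$ the award
\begin{equation}\label{eq:two}
R_i(D)=\sum_{a\in N^0_i}\frac{z_i}{\sum_{j\in M_a\cap P_k}z_j}\,\alpha_{ak}\pi^0+\sum_{a\in N^k_i}\frac{z_i}{\sum_{j\in M_a}z_j}\,\pi^k+|N^{-i}|\pi^{-i}.
\end{equation}
Consequently,
\begin{equation}\label{eq:agg}
R_{P_k}(D)=\sum_{a\in N^0}\alpha_{ak}\pi^0+|N^k|\pi^k+\sum_{i\in P_k}|N^{-i}|\pi^{-i}.
\end{equation}
The second stage is \emph{egalitarian} (E) if $z_i=1$, and \emph{proportional} (P) if $z_i=\pi^{-i}$. Three simple first stages are given, for $k\in K^0_a$, by
$$\text{(E)}\ \ \alpha_{ak}=\frac1{|K^0_a|},\qquad \text{(P)}\ \ \alpha_{ak}=\frac{p_{ak}}{\bar p_a},\qquad \text{(V)}\ \ \alpha_{ak}=\frac{v_{ak}}{\bar v_a}.$$
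We name a rule by its first and second stages, in this order. The rules of GMS are $R^{EE}$, $R^{PP}$, $R^{PE}$ and $R^{EP}$. The rule $R^{VP}$ appears in their Remark~2(e). It divides each pass among the visited museums in proportion to individual prices, as does the $p$-Shapley rule of \citet{BM15}.

To define our families, we sort the consortia into \emph{classes} from the viewpoint of $a\in N^0$.
\begin{itemize}
\item The \emph{coarse classification} has three classes, \emph{full}, \emph{part} and \emph{none}, according to whether $a$ visits all, some but not all, or none of the members.
\item In the \emph{fine classification}, the class of $P_k$ is the pair $(|P_k\cap M_a|,|P_k\setminus M_a|)$.
\end{itemize}
Fix one of them. A \emph{key} is a pair $c=(\tau,y)$, where $\tau$ is a class and $y$ is one of the letters $p,v,u$. For the fine classes $(1,0)$ and $(0,1)$ we admit only $y=p$, since a one-museum consortium has only one price. The \emph{claim} of $P_k$ under $c=(\tau,y)$ is $x_{akc}=y_{ak}$ if $P_k$ is in class $\tau$, and $x_{akc}=0$ otherwise. The \emph{totals} are $X_{ac}=\sum_kx_{akc}$, and they form a vector $X_a$. A key is \emph{active} if its total is positive and its class consists of visited consortia.

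A \emph{weighting} $\lambda$ assigns, to each triple $(a,\pi^0,X_a)$ that occurs in some problem, a probability distribution over the active keys. No regularity is required. It defines the shares
\begin{equation}\label{eq:mix}
\alpha_{ak}=\sum_{c\text{ active}}\lambda_c(a,\pi^0,X_a)\,\frac{x_{akc}}{X_{ac}}.
\end{equation}
Thus each active key is a fund. It receives the fraction $\lambda_c$ of the pass and pays it out pro rata within one class.

\medskip
\textbf{Mixed-proportional rules}: the rules \eqref{eq:two} with $z_i=\pi^{-i}$ and shares \eqref{eq:mix}, for a weighting of the coarse classification.

\textbf{Mixed-egalitarian rules}: the rules \eqref{eq:two} with $z_i=1$ and shares \eqref{eq:mix}, for a weighting of the fine classification.
\medskip

In the first family only five keys can be active:
$$(\text{full},p),\quad(\text{full},v),\quad(\text{part},p),\quad(\text{part},v),\quad(\text{part},u).$$
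The weights $X_{ac}/\bar p_a$ on the active keys $c=(\tau,p)$ give the first stage (P). The weights $X_{ac}/\bar v_a$ on the active keys $c=(\tau,v)$ give (V), with $p$ standing for $v$ in the fine class $(1,0)$. Hence $R^{PP}$ and $R^{VP}$ belong to the first family, and $R^{PE}$ and $R^{VE}$ to the second.

\begin{example}\label{ex}
Let $P=\{\{1,2\},\{3,4\},\{5\}\}$, with consortium prices $6,6,4$ and individual prices $2,6,6,2,4$. One general pass is sold, at $\pi^0=12$, and its holder visits museums $1$, $3$ and $5$. The triples $(p,v,u)$ are $(6,2,6)$, $(6,6,2)$ and $(4,4,0)$. The two funds of the class \emph{full} go to $P_3$. The three funds of the class \emph{part} are divided between $P_1$ and $P_2$ in the ratios $1:1$, $1:3$ and $3:1$. The visited museums receive the following awards.
\begin{itemize}
\item Weights $\frac14$ on $(\text{full},p)$ and $\frac34$ on $(\text{part},p)$ give $(\frac92,\frac92,3)$, as do $R^{PP}$ and $R^{PE}$.
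\item Weights $\frac13$ on $(\text{full},v)$ and $\frac23$ on $(\text{part},v)$ give $(2,6,4)$, as do $R^{VP}$ and $R^{VE}$.
\item Weights $\frac13$ on $(\text{full},p)$ and $\frac23$ on $(\text{part},u)$ give $(6,2,4)$. Here $P_1$ and $P_2$ are paid for access that they offered and that went unused.
\end{itemize}
The rules $R^{EE}$ and $R^{EP}$ give $(4,4,4)$.
\end{example}

\section{Normative framework: Axioms}

We first recall the seven axioms of GMS.

\medskip
\textbf{Composition.} If two problems have the same $M$, $P$ and $\pi$ and no pass holder in common, the allocation for the problem that pools their pass holders is the sum of their allocations. Equivalently, $R(D)=\sum_aR(D^{(a)})$ for every $D$.

\textbf{Dummy.} A museum without visitors receives zero.

\textbf{Symmetry within consortia.} If $i,j\in P_k$ satisfy $N^0_i=N^0_j$, $N^k_i=N^k_j$ and $|N^{-i}|\pi^{-i}=|N^{-j}|\pi^{-j}$, then $R_i(D)=R_j(D)$.

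\textbf{Symmetry between consortia.} If $P_k$ and $P_l$ are visited by the same members of $N^0$, $|N^k|\pi^k=|N^l|\pi^l$, and $\sum_{i\in P_k}|N^{-i}|\pi^{-i}=\sum_{i\in P_l}|N^{-i}|\pi^{-i}$, then $R_{P_k}(D)=R_{P_l}(D)$.

\begin{remark}\label{rem:sym}
In the preprint of GMS, the first condition of the last axiom only asks that one consortium have some visitor in $N^0$ if and only if the other does. That version contradicts composition and dummy. Indeed, take two one-museum consortia and three general pass holders, two who visit only the first museum and one who visits only the second. The printed conditions hold, but composition and dummy force the awards $(2\pi^0,\pi^0)$. The version above is the one that their proofs use.
\end{remark}

To \emph{split a museum} $i$ is to replace it, in its consortium, by two or more museums whose prices add up to $\pi^{-i}$. Holders of a general or consortium pass visit all the pieces if they visited $i$, and none otherwise. Each member of $N^{-i}$ is replaced by one buyer for each piece.

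To \emph{split a consortium} $P_k$ is to replace it by $t\geq2$ copies $\{i^l:i\in P_k\}$, $l=1,\dots,t$. Their pass prices add up to $\pi^k$, and the prices of $i^1,\dots,i^t$ add up to $\pi^{-i}$ for each $i\in P_k$. A general pass holder visits $i^l$ if and only if she visited $i$. Each member of $N^k$, or of $N^{-i}$ with $i\in P_k$, is replaced by one buyer in each copy, with the corresponding pass and visits.

In both operations the other data stay as they were, the new museums may take any names not held by the remaining ones, and the result $D'$ must be a problem. The revenue does not change. The reverse operations are called \emph{mergers}.

\medskip
\textbf{Splitting-proofness of museums.} If $D'$ results from splitting museum $i$ in $D$, then $R_j(D')=R_j(D)$ for all $j\in M\setminus\{i\}$.

\textbf{Splitting-proofness of consortia.} If $D'$ results from splitting $P_k$ in $D$, then $R_{P_r}(D')=R_{P_r}(D)$ for all $r\neq k$.
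\medskip

By budget balance, in either case the pieces together receive what the whole received.

\medskip
\textbf{Consortia consistency.} For $D\in\D^0$, $R_{P_k}(D)$ equals the award of $k$ in the \emph{reduced problem}, where each $P_l$ is replaced by a one-museum consortium $\{l\}$ with price $\pi^l$ and the same visitors.
\medskip

We add three requirements. The first says that a museum need not care about people who never enter it. The second treats two consortia alike when they charge the same and nobody skips either. The third says that listing an unvisited museum has no effect.

\medskip
\textbf{Independence of non-visitors.} If $a$ is a pass holder and $i\in M\setminus M_a$, then $R_i(D)=R_i(D-a)$.

\textbf{Weak symmetry between consortia.} If $D\in\D^0$, $\pi^k=\pi^l$, and every pass holder visits both $P_k$ and $P_l$, then $R_{P_k}(D)=R_{P_l}(D)$.

\textbf{Independence of dummies.} If deleting a museum without visitors (together with its consortium, if it is the only member) leaves a problem, the other awards do not change.

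\section{Axiomatic characterization of the rules}

We first determine what splitting-proofness of consortia implies by itself. Let $D\in\D^0$, and call $N^0_i$ the \emph{audience} of museum $i$. The \emph{shape} of a consortium is the function $\sigma$ that gives, for each $A\subseteq N^0$, the number $\sigma(A)$ of its members with audience $A$. Each shape $\sigma$ has a key $(\sigma,*)$. If it has at least two members, it also has a key $(\sigma,A)$ for each $A$ with $\sigma(A)>0$. The \emph{profile} $x_k$ of a consortium $P_k$ of shape $\sigma$ is given on the keys of $\sigma$ by
$$x_{k,(\sigma,*)}=\pi^k,\qquad x_{k,(\sigma,A)}=\sum_{i\in P_k:\,N^0_i=A}\pi^{-i},$$
and is zero on the keys of all other shapes. In particular, the profile determines the shape. Let $X=\sum_kx_k$. With a single pass holder, shapes are fine classes and profiles are the vectors of fine claims, apart from coordinates that always vanish.

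\begin{theorem}\label{th:spc}
A rule satisfies splitting-proofness of consortia on $\D^0$ if and only if there are probability distributions $\lambda(N^0,\pi^0,X)$ on $\{c:X_c>0\}$ such that, for every $D\in\D^0$ and every $P_k\in P$,
\begin{equation}\label{eq:spc}
R_{P_k}(D)=E\sum_{c:\,X_c>0}\lambda_c(N^0,\pi^0,X)\,\frac{x_{kc}}{X_c}.
\end{equation}
\end{theorem}

\begin{proof}
The copies of a split consortium have its shape, and their profiles add up to its profile. A split therefore preserves $X$, and \eqref{eq:spc} implies the axiom.

Conversely, let $R$ satisfy the axiom on $\D^0$. Fix $\pi^0$ and $N^0$. We may assume that $N^0\neq\varnothing$.
\begin{itemize}
\item[(i)] Any consortia of the same shape can be merged: match their members so that audiences agree, and add the matched individual prices and the pass prices. If they are one-museum consortia, the two prices of the merged consortium agree, as the model requires. Given $P_k$, merge all the \emph{other} consortia shape by shape. This does not change $R_{P_k}$, and the resulting list of profiles is determined by $x_k$ and $X$. By Lemma~\ref{lem:profile}, we can write $R_{P_k}(D)=g_X(x_k)$.

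\item[(ii)] Fix $X$ and a shape $\sigma$ that occurs in it. Let $X^\sigma\gg0$ be the restriction of $X$ to the keys of $\sigma$, and identify profiles of shape $\sigma$ with their restrictions. Such a profile $x$ satisfies either $x=X^\sigma$ or $0\ll x\ll X^\sigma$. Moreover, every decomposition of $X^\sigma$ into finitely many strictly positive vectors occurs in a problem with totals $X$: replace the consortia of shape $\sigma$ by consortia with these profiles. Merging two of them and using budget balance, we obtain
$$g_X(x+y)=g_X(x)+g_X(y)$$
whenever $x,y\gg0$ and either $x+y\ll X^\sigma$ or $x+y=X^\sigma$.

\item[(iii)] By Lemma~\ref{lem:cauchy}, there are numbers $b_c\geq0$, one for each key of $\sigma$, such that $g_X(x)=\sum_cb_cx_c$ for $0\ll x\ll X^\sigma$. The formula also holds at $X^\sigma$, because $g_X(X^\sigma)=2g_X(X^\sigma/2)$. Do this for every shape that occurs, and put $\lambda_c=b_cX_c/E$. Then \eqref{eq:spc} holds, and budget balance gives $\sum_c\lambda_c=1$.\qedhere
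\end{itemize}
\end{proof}

The next two theorems have the hypotheses of Theorems~2 and~3 of GMS, with consortia consistency deleted.

\begin{theorem}\label{th:mp}
A rule satisfies composition, dummy, splitting-proofness of museums and splitting-proofness of consortia if and only if it is a mixed-proportional rule. The weighting is unique.
\end{theorem}

\begin{proof}
We first check the axioms for a mixed-proportional rule.
\begin{itemize}
\item Composition and dummy. Formula \eqref{eq:two} has one term for each visitor of $i$, and this term does not depend on the other pass holders.
\item Splitting-proofness of museums. Splitting a museum preserves the coarse class and the amounts $p,v,u$ of every consortium, and hence all the shares. Since $z_i=\pi^{-i}$, it also preserves the denominators in \eqref{eq:two}. The other museums keep their awards.
\item Splitting-proofness of consortia. For each $a\in N^0$, the copies belong to the class of the original consortium, and their claims add up to its claims. Hence $X_a$ and the shares of the other consortia are preserved, and \eqref{eq:agg} applies.
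\end{itemize}

Conversely, let $R$ satisfy the four axioms. By composition, it suffices to consider problems with one pass holder $a$.
\begin{itemize}
\item[(i)] By dummy, only the museums in $M_a$ are paid. By Lemma~\ref{lem:twins}, the aggregate award of each visited consortium is divided among its visited members in proportion to their prices. This proves \eqref{eq:two} if $a$ holds an individual or a consortium pass. If she holds the general pass, it remains to find the aggregate awards.

\item[(ii)] Let $a\in N^0$. We bring each non-empty set of the form $P_k\cap M_a$ or $P_k\setminus M_a$ to size two. If it has one member, we split that member in two. If it has more than two, we merge all but one. No merger creates a one-museum consortium, so each step yields a problem. No step changes the coarse claims or the aggregate awards.

\item[(iii)] In the resulting problem the only fine classes are $(2,0)$, $(2,2)$ and $(0,2)$. They correspond to \emph{full}, \emph{part} and \emph{none}, and under this correspondence the profiles are the coarse claims of the original problem. Theorem~\ref{th:spc} thus gives
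$$R_{P_k}(D)=\pi^0\sum_{c:\,X_{ac}>0}\lambda_c\,\frac{x_{akc}}{X_{ac}},$$
where $c$ runs over coarse keys and $\lambda$ depends only on $(a,\pi^0,X_a)$. A positive weight on a key of the class \emph{none} would give a positive award to an unvisited consortium, against dummy. So $\lambda$ is a weighting, and $R$ is the associated rule.
\end{itemize}

For uniqueness, fix $(a,\pi^0,X_a)$ and a visited class that occurs in $X_a$. Every vector strictly between $0$ and the totals of the active keys of this class is the vector of claims of a consortium in some one-holder problem with totals $X_a$. The rule therefore determines the linear function \eqref{eq:mix} on an open set, and hence its coefficients.
\end{proof}

\begin{theorem}\label{th:me}
A rule satisfies composition, dummy, symmetry within consortia and splitting-proofness of consortia if and only if it is a mixed-egalitarian rule. The weighting is unique.
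\end{theorem}

\begin{proof}
For a mixed-egalitarian rule, composition, dummy and splitting-proofness of consortia are checked as in Theorem~\ref{th:mp}, since the copies of a consortium also keep its fine class. If $i$ and $j$ meet the conditions of symmetry within consortia, the three terms of \eqref{eq:two} agree for $i$ and $j$, because $z_i=z_j=1$.

Conversely, let $R$ satisfy the axioms. By composition we may assume that there is one pass holder $a$. Dummy and symmetry within consortia imply that only visited museums are paid, and that those in the same consortium are paid equally. This proves \eqref{eq:two} unless $a\in N^0$. In that case Theorem~\ref{th:spc} expresses the aggregate awards through the fine claims, with weights that depend only on $(a,\pi^0,X_a)$. Dummy removes the keys of the classes $(0,m)$, and we obtain \eqref{eq:mix}. The uniqueness argument of Theorem~\ref{th:mp} applies without change.
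\end{proof}

\begin{remark}\label{rem:ind}
In each of Theorems~\ref{th:mp} and~\ref{th:me} the axioms are independent. Start from $R^{PP}$ and $R^{PE}$, respectively. Each of the following changes violates the axiom named and keeps the other three.
\begin{itemize}
\item[(a)] Composition. Use the shares (V) for $a\in N^0$ if another general pass holder visits exactly the same museums, and the shares (P) otherwise. Splits do not affect which case applies. Composition fails when the pass holder of Example~\ref{ex} is duplicated.
\item[(b)] Dummy. Divide each consortium pass among all the members of the consortium, visited or not, in proportion to $z_i$.
\item[(c)] Splitting-proofness of museums, or symmetry within consortia. Use the other second stage. The axiom fails when a single pass holder visits two museums with different prices in the same consortium.
\item[(d)] Splitting-proofness of consortia. Use the shares (E). In Example~\ref{ex}, $P_3$ then raises its award from $4$ to $6$ by splitting in two.
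\end{itemize}
\end{remark}

If unvisited museums are irrelevant, only the choice between consortium prices and individual prices is left.

\begin{corollary}\label{cor}
A rule satisfies the axioms of Theorem~\ref{th:mp} and independence of dummies if and only if it is a two-stage rule with a proportional second stage and shares
$$\alpha_{ak}=\theta\,\frac{p_{ak}}{\bar p_a}+(1-\theta)\,\frac{v_{ak}}{\bar v_a}\qquad(k\in K^0_a),$$
for some function $\theta=\theta(a,\pi^0,\bar p_a,\bar v_a)$ with values in $[0,1]$.
\end{corollary}

\begin{proof}
Such a rule is mixed-proportional, since $\bar p_a$ and $\bar v_a$ are functions of $X_a$. Deleting a museum without visitors changes nothing in its formula.

Conversely, let a mixed-proportional rule satisfy independence of dummies, and take a problem with one pass holder $a\in N^0$. Split museums until every visited consortium has at least two visited members, and then delete its unvisited members. To each unvisited consortium $P_k$ add an unvisited museum with price $\pi^k$, delete the other members, and finally delete the added one. Every step yields a problem and preserves the aggregate awards of the visited consortia, as well as their amounts $p$ and $v$. At the end only the keys $(\text{full},p)$ and $(\text{full},v)$ have positive totals, namely $\bar p_a$ and $\bar v_a$. Let $\theta$ be the weight of the first.
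\end{proof}

We return to the four rules of GMS. Each of the following characterizations has one axiom fewer than theirs, and none assumes composition or consortia consistency.

\begin{theorem}\label{th:four}
A rule satisfies independence of non-visitors together with
\begin{itemize}
\item[(a)] symmetry within consortia and symmetry between consortia if and only if it is $R^{EE}$;
\item[(b)] splitting-proofness of museums, splitting-proofness of consortia and weak symmetry between consortia if and only if it is $R^{PP}$;
\item[(c)] symmetry within consortia, splitting-proofness of consortia and weak symmetry between consortia if and only if it is $R^{PE}$;
\item[(d)] splitting-proofness of museums and symmetry between consortia if and only if it is $R^{EP}$.
\end{itemize}
\end{theorem}

\begin{proof}
The four rules satisfy independence of non-visitors by \eqref{eq:two}, and the relevant symmetry between consortia by \eqref{eq:agg}. Theorems~\ref{th:mp} and~\ref{th:me} give the remaining axioms for $R^{PP}$ and $R^{PE}$. The verifications of splitting-proofness of museums and of symmetry within consortia in those theorems also cover $R^{EP}$ and $R^{EE}$, respectively, as splitting a museum does not alter the shares (E).

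Conversely, let $R$ satisfy the axioms of one item, and let $R^*$ be the rule named there, with second-stage numbers $z_i$. Put $w_k=1$ in (a) and (d), and $w_k=\pi^k$ in (b) and (c). Steps (i) and (ii) apply to both $R$ and $R^*$.
\begin{itemize}
\item[(i)] \emph{Within a consortium, the museums visited by every pass holder receive awards proportional to $z_i$.} If there are two such museums, no individual pass is sold. The statement then follows from symmetry within consortia or from Lemma~\ref{lem:twins}.

\item[(ii)] \emph{In $\D^0$, the consortia visited by every pass holder receive aggregate awards proportional to $w_k$.} In (a) and (d) this follows from symmetry between consortia. In (b) and (c), let $P_k$ and $P_l$ be two such consortia, and let $0<\eta<\min\{\pi^k,\pi^l\}$. Split $P_k$ in two by multiplying all its prices by $\eta/\pi^k$ and by $1-\eta/\pi^k$, and split $P_l$ in the same way with $\eta/\pi^l$. The totals do not change. By Theorem~\ref{th:spc}, the two first copies receive $\eta R_{P_k}(D)/\pi^k$ and $\eta R_{P_l}(D)/\pi^l$. Both have pass price $\eta$, so weak symmetry makes these amounts equal.

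\item[(iii)] We show that $\delta=R(D)-R^*(D)$ vanishes, by induction on the number of pass holders. If there are none, both allocations are zero. Otherwise, let $T$ be the set of museums visited by all of them. If $i\notin T$, some $a$ does not visit $i$, and $\delta_i=R_i(D-a)-R^*_i(D-a)=0$. By (i), for each $P_k$ that meets $T$ there is $\gamma_k$ such that $\delta_i=\gamma_kz_i$ on $T\cap P_k$. It is thus enough to prove that $\sum_{i\in P_k}\delta_i=0$ for these consortia. If there is only one, this is budget balance. If there are several, every pass holder visits several consortia, so $D\in\D^0$. By (ii), there is $\gamma$ such that $\sum_{i\in P_k}\delta_i=\gamma w_k$ for all of them, and budget balance gives $\gamma=0$.\qedhere
\end{itemize}
\end{proof}

\begin{remark}
Items (a)--(d) imply the uniqueness statements in Theorems~1--4 of GMS. Composition and dummy give $R_i(D)=R_i(D-a)+R_i(D^{(a)})=R_i(D-a)$ for $i\notin M_a$. Consortia consistency and splitting-proofness of consortia give weak symmetry, by Theorem~\ref{th:spc} applied to the reduced problem. The first implication is strict even in the presence of both splitting axioms. The rules of Remark~\ref{rem:ind}(a) violate composition but satisfy independence of non-visitors, because removing $a$ only affects passes whose holders visit exactly $M_a$.
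\end{remark}

\begin{remark}
In each item of Theorem~\ref{th:four} the axioms are independent. Applied to the rule of that item, the change in Remark~\ref{rem:ind}(b) violates only independence of non-visitors, and the change in Remark~\ref{rem:ind}(c) violates only the first axiom listed. Exchanging the first stages (E) and (P) violates only symmetry between consortia in (a) and (d), and only splitting-proofness of consortia in (b) and (c). In (b) and (c), the first stage (V) violates only weak symmetry. Example~\ref{ex} exhibits the last three failures.
\end{remark}

Our last result concerns overlapping consortia. Let $\OD$ be defined as $\D^0$, except that $P$ may be any collection of non-empty sets with union $M$. Rules and dummy are defined as before. When $P_k$ is split, each copy $i^l$ also joins all the other consortia that contained $i$.

\medskip
\textbf{Splitting-proofness of consortia on $\OD$.} If $D'$ results from splitting $P_k$ in $D$, then $R_{P'_r}(D')=R_{P_r}(D)$ for every $r$, including $r=k$. Here $P'_r$ is $P_r$ with each member of $P_k\cap P_r$ replaced by all its copies.

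\textbf{Continuity.} Let the problems $D_\eps$, for small $\eps>0$, be obtained from $D$ by adding a fixed finite set of museums, with fixed visitors and fixed memberships in the existing consortia, so that no set $K^0_a$ changes. Suppose that the general and consortium prices stay fixed and that, as $\eps\to0$, the individual prices of the new museums tend to zero and those of the old ones tend to their values in $D$. Then the aggregate award of each consortium in $D_\eps$ tends to its aggregate award in $D$.
\medskip

On partitions the first axiom is the original one, by budget balance. The second is there implied by consortia consistency, because $D_\eps$ and $D$ have the same reduced problem.

\begin{theorem}\label{th:overlap}
Let $R$ be a rule that satisfies composition and dummy. Its restriction to $\D^0$ extends to a rule on $\OD$ that satisfies dummy, splitting-proofness of consortia and continuity if and only if
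\begin{equation}\label{eq:V}
R_{P_k}(D)=\pi^0\sum_{a\in N^0}\frac{v_{ak}}{\bar v_a}\qquad\text{for all }D\in\D^0\text{ and }P_k\in P.
\end{equation}
In particular, $R^{VP}$ is the only mixed-proportional rule and $R^{VE}$ the only mixed-egalitarian rule with such an extension. None of the four rules of GMS has one.
\end{theorem}

\begin{proof}
Suppose that \eqref{eq:V} holds. On $\OD$, let $F_i(D)=\sum_{a\in N^0_i}\pi^0\pi^{-i}/\sum_{j\in M_a}\pi^{-j}$. This rule satisfies dummy and continuity. It is splitting-proof because the copies of a museum together receive what the museum received. Extend $R$ by using $F$ on $\OD\setminus\D^0$. The extension satisfies dummy and gives every consortium the same aggregate award as $F$, so it satisfies the other two axioms as well.

Conversely, suppose that an extension exists, and denote it also by $R$. Theorem~\ref{th:spc} applies on $\D^0$. By composition it suffices to prove \eqref{eq:V} for a problem $D\in\D^0$ with one pass holder $a$.
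\begin{itemize}
\item[(i)] Assume first that all the visited consortia have the same fine class $(n,n)$, with $n\geq2$. By dummy, only the three keys of this class can have positive weights in \eqref{eq:spc}. Call their weights $\lambda_p,\lambda_v,\lambda_u$ and their totals $X_p,X_v,X_u$. We must show that $\lambda_p=\lambda_u=0$.

Split a visited consortium by multiplying all its prices by $\frac13$ and by $\frac23$. This preserves the totals and hence the weights. We may therefore assume that $D$ has two visited consortia $P_1$ and $P_2$, with unvisited members $j_1\in P_1$ and $j_2\in P_2$ whose prices differ. For $h=1,2$, put $S_h=P_h\setminus\{j_h\}$ and choose $0<\beta_h<\pi^h$. Let $\tilde D\in\D^0$ be obtained by replacing $P_1$ and $P_2$ with
$$\tilde P_1=S_1\cup\{j_2\}\ \text{ at price }\pi^1-\beta_1+\beta_2,\qquad \tilde P_2=S_2\cup\{j_1\}\ \text{ at price }\pi^2-\beta_2+\beta_1.$$
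The problems $D$ and $\tilde D$ have the same totals, so
\begin{equation}\label{eq:diff}
R_{P_1}(D)-R_{\tilde P_1}(\tilde D)=\pi^0\left(\lambda_p\frac{\beta_1-\beta_2}{X_p}+\lambda_u\frac{\pi^{-j_1}-\pi^{-j_2}}{X_u}\right).
\end{equation}

\item[(ii)] We use an overlap to show that this difference is zero. Let $j_0$ be a new museum with price $\eps$, visited by $a$. Add it to both $P_1$ and $P_2$ to obtain $D_\eps$, and to both $\tilde P_1$ and $\tilde P_2$ to obtain $\tilde D_\eps$. Let $D^*_\eps$ be the problem that has, in place of these two consortia, the four consortia
$$S_1,\quad S_2,\quad\{j_0,j_1\},\quad\{j_0,j_2\},\qquad\text{at prices}\qquad \pi^1-\beta_1,\quad\pi^2-\beta_2,\quad\beta_1,\quad\beta_2.$$
Two applications of Lemma~\ref{lem:divide} lead from $D_\eps$ to $D^*_\eps$, and two others lead from $\tilde D_\eps$ to $D^*_\eps$. Hence
\begin{align*}
R_{P_1\cup\{j_0\}}(D_\eps)&=R_{S_1}(D^*_\eps)+R_{\{j_0,j_1\}}(D^*_\eps),\\
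R_{\tilde P_1\cup\{j_0\}}(\tilde D_\eps)&=R_{S_1}(D^*_\eps)+R_{\{j_0,j_2\}}(D^*_\eps).
\end{align*}
The right-hand sides are equal, since $j_1$ and $j_2$ receive zero by dummy. By continuity, the difference \eqref{eq:diff} vanishes. The choice $\beta_1=\beta_2$ gives $\lambda_u=0$, and the choice $\beta_1\neq\beta_2$ then gives $\lambda_p=0$. So $\lambda_v=1$, which is \eqref{eq:V}.

\item[(iii)] For a general $D$, take $n$ large and add to each visited consortium new visited and unvisited museums of price $\eps$, until its fine class is $(n,n)$. Formula \eqref{eq:V} holds for the enlarged problem by (i) and (ii). Letting $\eps\to0$ and using continuity, we obtain it for $D$.
\end{itemize}
A two-stage rule in either family is determined by its shares, and \eqref{eq:V} says that these are the shares (V). Example~\ref{ex} shows that the four rules of GMS violate \eqref{eq:V}.
\end{proof}

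\begin{remark}
Continuity cannot be omitted from Theorem~\ref{th:overlap}. A split neither creates an overlap in a partition nor removes an existing one, so every rule in our families can be extended by $F$ if only the other two axioms are required. Symmetry between consortia, if stated for aggregate awards, meets a more direct obstacle. With consortia $\{1,3\}$, $\{1,2\}$, $\{2,4\}$ and one general pass holder who visits $\{1,2\}$, this axiom and dummy require $R_1=R_1+R_2=R_2$, which contradicts budget balance.
\end{remark}

\section{Final remarks}

Our results separate the roles of the axioms behind the rules of GMS. Under composition and dummy, immunity to splitting makes the division pro rata, but does not say pro rata to what. Theorems~\ref{th:mp} and~\ref{th:me} list all the possibilities. Consortia consistency only selects the consortium prices from this list, and by Theorem~\ref{th:four} weak symmetry already does so. Robustness to overlaps, in the sense of Theorem~\ref{th:overlap}, selects the individual prices instead.

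Apart from GMS, the closest work is \citet{JMS07}, which extends the results on merging and splitting of \citet{ONeill82} and \citet{deFrutos99} to agents described by vectors. Mixtures of proportional divisions with weights that depend on totals come from that paper, and steps (ii) and (iii) in the proof of Theorem~\ref{th:spc} follow the functional-equation argument of this literature. Here, however, the relevant vector of characteristics is not given in advance, and only consortia of the same shape can merge. Lemma~\ref{lem:profile} identifies the vector by showing that splits and mergers of consortia can redistribute prices among members with the same audience. The restriction on mergers is what gives rise to the classes. Independence of non-visitors is a counterpart of the marginality principle of \citet{Young85}, and step (iii) in the proof of Theorem~\ref{th:four} adapts his induction. Characterizations in that style were given by \citet{KY07} for the Owen value, which GMS relate to $R^{EE}$, and by \citet{Besner19} for the proportional Shapley value.

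Theorem~\ref{th:overlap} concerns axioms on the sum of the awards of the members of a consortium. It does not exclude every reformulation for overlapping consortia. One could instead record through which consortium each payment is made, in the spirit of the configuration values of \citet{AAZ06}, and impose the axioms on those payments. We have not studied that model.

\section*{Appendix A. Lemmas}

The first lemma is a standard fact on Cauchy's equation.

\begin{lemma}\label{lem:cauchy}
Let $Y\in\mathbb{R}^d_{++}$ and $B=\{x:0\ll x\ll Y\}$. If $g:B\to\mathbb{R}_+$ satisfies $g(x+y)=g(x)+g(y)$ whenever $x,y,x+y\in B$, then $g(x)=b\cdot x$ for some $b\in\mathbb{R}^d_+$.
\end{lemma}

\begin{proof}
For $x\gg0$, put $G(x)=n\,g(x/n)$, where $n$ is any positive integer with $x/n\in B$. This is well defined, because $n\,g(x/n)=nm\,g(x/(nm))=m\,g(x/m)$ for two such integers. The function $G$ extends $g$, and it is non-negative and additive on $\mathbb{R}^d_{++}$. Setting $G(x-y)=G(x)-G(y)$ extends it to an additive function on $\mathbb{R}^d$, which agrees with a linear function $x\mapsto b\cdot x$ on $\mathbb{Q}^d$. If $r\ll x\ll r'$ with $r,r'\in\mathbb{Q}^d$, non-negativity gives $b\cdot r\leq G(x)\leq b\cdot r'$. Hence $G(x)=b\cdot x$ for all $x$, and $b\geq0$.
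\end{proof}

The next two proofs rename museums by passing through a common split, a device taken from Lemma~3 of GMS.

\begin{lemma}\label{lem:twins}
Let $R$ satisfy splitting-proofness of museums. If two museums $i\neq j$ of the same consortium are visited by exactly the same pass holders in $D\in\D$, then $R_i(D)/\pi^{-i}=R_j(D)/\pi^{-j}$.
\end{lemma}

\begin{proof}
The hypothesis implies that $N^{-i}=N^{-j}=\varnothing$. Let $Q=\pi^{-i}+\pi^{-j}$. Consider all the problems obtained from $D$ by replacing $i$ and $j$ with a list of at least two museums, in the same consortium and with the same visitors, whose prices add up to $Q$.

If two of these problems differ only in the name of one listed museum, splitting it in halves turns both into the same problem. Hence the other museums have the same awards in both, and by budget balance so does the renamed one. Any renaming of the list is a sequence of such steps through unused names. Also, the award of a listed museum does not change when the rest of the list is merged. It therefore depends only on its price $y\in(0,Q)$; call it $g(y)$. Comparing the lists of prices $(y,y',Q-y-y')$ and $(y+y',Q-y-y')$ gives $g(y+y')=g(y)+g(y')$ for $y+y'<Q$. By Lemma~\ref{lem:cauchy}, $g$ is linear.
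\end{proof}

\begin{lemma}\label{lem:profile}
Let $R$ satisfy splitting-proofness of consortia on $\D^0$. Suppose that $D,\tilde D\in\D^0$ have the same $N^0$ and $\pi^0$, and that there is a bijection between their consortia that preserves profiles. Then corresponding consortia have the same aggregate award.
\end{lemma}

\begin{proof}
Suppose that two problems differ in only one consortium, and that splitting it turns both into the same problem. Then all aggregate awards agree, by the axiom for the other consortia and by budget balance for that one. We apply this observation to two kinds of changes.
\begin{itemize}
\item[(i)] The members of one consortium receive unused names. A common split is obtained by halving all its prices and giving the copies the same new names in both problems.

\item[(ii)] In one consortium, $n\geq2$ members with the same audience change their prices and keep the sum $Q$. Index them as $i_h$, $h\in\mathbb{Z}/n\mathbb{Z}$, with old prices $q_h$ and new prices $\tilde q_h$. Split the old consortium into $n$ copies, indexed by $l\in\mathbb{Z}/n\mathbb{Z}$. Give copy $l$ of $i_h$ the price $q_h\tilde q_{h+l}/Q$, and divide the pass price and the prices of the other members by $n$. This is a split, because $\sum_lq_h\tilde q_{h+l}/Q=q_h$. Now regard copy $l$ of $i_h$ as copy $l$ of $i_{h+l}$, which has the same audience. Since
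$$\sum_l\frac{q_{m-l}\,\tilde q_m}{Q}=\tilde q_m\qquad\text{for all }m\in\mathbb{Z}/n\mathbb{Z},$$
the same problem is also a split of the new consortium.
\end{itemize}
Corresponding consortia of $D$ and $\tilde D$ have the same pass price and, for each audience, the same number of members and the same sum of individual prices. Finitely many changes of kind (ii) thus turn $D$ into $\tilde D$ up to names. Changes of kind (i), first to names used in neither problem and then to those of $\tilde D$, complete the passage.
\end{proof}

\begin{lemma}\label{lem:divide}
Let $R$ be a rule on $\OD$ that satisfies splitting-proofness of consortia and continuity. Let $D\in\OD$ have one pass holder, and let $P_k$ be the disjoint union of two sets $T_1,T_2\notin P$, each with at least two members and at least one visited member. Let $D^*$ be obtained by replacing $P_k$ with the consortia $T_1$ and $T_2$, at positive prices that add up to $\pi^k$. Then $R_{P_r}(D^*)=R_{P_r}(D)$ for every $r$, including $r=k$.
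\end{lemma}

\begin{proof}
For small $\eps>0$, let $D'_\eps$ result from splitting $P_k$ into two copies, with the pass prices of $T_1$ and $T_2$. For $i\in T_h$, its copy number $h$ keeps the name $i$ and has price $\pi^{-i}-\eps$, while its other copy has a new name and price $\eps$. By splitting-proofness, $R_{P'_r}(D'_\eps)=R_{P_r}(D)$ for every $r$.

The problem $D'_\eps$ is also obtained from $D^*$ by adding the copies of price $\eps$ and lowering the prices of the members of $P_k$ by $\eps$. This does not change the set of visited consortia: $T_1$ and $T_2$ are already visited, and any other consortium gains only copies of its own members. By continuity, $R_{P'_r}(D'_\eps)$ tends to $R_{P_r}(D^*)$ for $r\neq k$, and the aggregate awards of the two copies of $P_k$ tend to $R_{T_1}(D^*)$ and $R_{T_2}(D^*)$. Adding the last two limits gives the case $r=k$.
\end{proof}

\end{document}
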